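# KRYLOV WORK WITH A FROZEN JACOBIAN: A PRODUCT LAW FOR SEQUENTIAL INEXACT SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frozen-Jacobian method produces $m$ linear systems with one $n\times n$ matrix, and each right-hand side appears only after the preceding solve. We bound from both sides the worst-case number of matrix-vector products needed to meet relative tolerances $\eta_1,\dots,\eta_m$ in exact arithmetic. Suppose that the eigenvector conditioning and the spectral separation are polynomially controlled by a parameter $P\ge n$. Then GMRES with all directions retained and a guarded stopping test needs no more products than one worst-case GMRES solve to tolerance $\prod_j(\eta_jP^{-C})$, where $C$ is absolute. Conversely, every deterministic transpose-free solver needs, on some unitary conjugate of the matrix, as many products as one solve to tolerance $\prod_j(\eta_jP^{C})$, up to a cap at $n/2$ and an additive $21m$. Below the cap, the bounds agree with leading constant one when the tolerances are small and the solves are long. The upper bound extends to every nonsingular matrix of order $n\ge48$ if the single solve is measured on a nearby matrix. We deduce work bounds for frozen-Jacobian iterations near a simple root and for convection–diffusion–reaction Jacobians.

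2020 Mathematics Subject Classification. 65F10; 65H10; 65Y20.

Key words and phrases. frozen Jacobian; inexact Newton–Krylov methods; Krylov recycling; GMRES; matrix-vector complexity.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$. A multistep method for $F(Z)=0$ that freezes a Jacobian $J$ and a right preconditioner $M$ must find vectors $x_j$ with

$$\|b_j-Ax_j\|\le\eta_j\|b_j\|,\qquad 0<\eta_j<1,\qquad j=1,\dots,m, \tag{1.1}$$

where $A=JM^{-1}$. The vector $b_{j+1}$ is a nonlinear residual that depends on $x_j$, so the systems have to be solved in order. Norms are Euclidean, singular values $\sigma_i$ are listed in decreasing order, and the linear theory is developed over $\mathbb C$.

Al-Jaberi, Ismael, Obaid, and Eisa [1] give forcing terms $\eta_j$ that preserve the order of such a method, which they call Gain-FJ. In their experiments it saves Jacobian and preconditioner setups but usually takes more Krylov iterations than Newton–Krylov. They propose recycling across right-hand sides as future work. We ask how much of the repeated Krylov work is unavoidable.

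Put

$$D=\sum_{j=1}^m\log(1/\eta_j). \tag{1.2}$$

Let $\tau_A(D)$ be the least $t$ such that, for every right-hand side, $t$ steps of unrestarted GMRES [2] reduce the residual by the factor $e^{-D}$. Thus $\tau_A\le n$, and $\tau_A(D)=0$ for $D\le0$. Independent solves cost $\sum_j\tau_A(\log(1/\eta_j))$ in the worst case. We show that, with the qualifications stated below, the optimal cost is instead $\tau_A(D)$: the cost of **one solve to the product of the tolerances**.

### 1.1. Related work, closest results, and the open question

Three lines of work are relevant. The first is Krylov recycling [3–6]. Our solver uses the search spaces of Sukmanyuk, Zheltkov, and Valiakhmetov [6], which coincide with those of Lingen's GCR method [4] in the absence of stagnation. Only its stopping guard is new. The convergence theorem of Parks et al. [5] concerns one system and depends on how well the recycled space approximates an invariant subspace.

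The second is the theory of a single solve, including determinant formulas [7], outlying eigenvalues [8], and potential theory [9,10]. The third is oracle complexity. Deterministic lower bounds for one system go back to Chou and Nemirovsky [11,12], and recent work treats randomized algorithms [13,14]. For low-rank approximation, Meyer, Musco, and Musco [15] compare single-vector and block Krylov spaces and use a perturbation to create spectral gaps.

TABLE 1. Position of the present result.

| Work | Setting | Type of result |
|---|---|---|
| Al-Jaberi et al. [1] | Frozen Jacobian | Sufficient forcing terms; measured Krylov counts |
| Parks et al. [5] | Recycled GMRES | Residual bound conditional on the recycled space |
| Sukmanyuk et al. [6] | Sequential right-hand sides | No breakdown; at most $n$ products; experiments |
| [11–14] | One system | Oracle lower bounds |
| This paper | Arbitrary sequential right-hand sides and tolerances | A priori total work; matching deterministic lower bound |

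We know of no earlier published result that identifies the optimal total work for (1.1) in terms of the individual matrix.

### 1.2. Contributions

(i) We represent an entire recycled run by one minor of the resolvent (Theorem 2.2). This holds for every nonsingular matrix and shows that outlying eigenvalues are paid for once (Corollary 2.3).

(ii) We prove that a set of separated eigenvalues that makes one accurate solve hard can be split into disjoint sets that make $m$ less accurate solves hard (Proposition 3.4).

(iii) We prove the product law (Theorem 4.6). For matrices that are $P$-regular in the sense of Definition 3.1, the recycled cost and the optimal deterministic transpose-free cost both lie between
$$\min\{n/2,\tau_A(D-C_0m\log P)\}-21m\quad\text{and}\quad\tau_A(D+C_0m\log P).$$
No symmetry, normality, or definiteness is required. For $n\ge48$, every nonsingular matrix obeys the upper bound of a nearby regular matrix.

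(iv) We bound the work of a whole nonlinear frozen-Jacobian solve near a root by that of one linear solve to a somewhat smaller tolerance (Theorem 5.1). We also obtain growth like $\sqrt m$ for two-dimensional elliptic Jacobians (Theorem 5.2).

Section 2 analyzes the recycled solver, and Section 3 splits the spectrum. Section 4 proves the complexity bounds. Section 5 gives the applications, and Sections 6–8 contain discussion, limitations, and conclusions.

## 2. The Recycled Solver and a Determinant Identity

### 2.1. Complete algorithm

Let $A$ be nonsingular. The solver stores matrices $U,W$ with $AU=W$ and $W^*W=I$. They are empty before the first solve and are kept afterwards.

**Algorithm 1.** One solve with full recycling

Require: $b$, $\eta\in(0,1)$, and the stored $U,W$.

1. Set $x\leftarrow UW^*b$ and $r\leftarrow b-WW^*b$. If $\|r\|\le\eta\|b\|$, return $x$.
2. Set $v\leftarrow r/\|r\|$.
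3. For $s=1,2,\dots$:
   - $a\leftarrow Av$, $h\leftarrow W^*a$, $\beta\leftarrow\|a-Wh\|$.
   - $w\leftarrow(a-Wh)/\beta$, $u\leftarrow(v-Uh)/\beta$. Append $w$ to $W$ and $u$ to $U$.
   - $\zeta\leftarrow w^*r$, $x\leftarrow x+\zeta u$, $r\leftarrow r-\zeta w$.
   - If $\|r\|\le\eta\|b\|$ and $|\zeta|\ge\eta\|b\|/(2s)$, return $x$. Otherwise set $v\leftarrow w$.

Throughout, $r=b-Ax$. The condition on $\zeta$ is the guard: it prevents an exit on an almost stagnant step. Without the guard, the next lemma is contained in [6].

**Lemma 2.1 (No breakdown).** *For every sequence of inputs, each call terminates without encountering $\beta=0$.*

*Proof.* Let $\mathcal W$ be the range of $W$ at the start of a call, and let $\widehat A$ be the orthogonal compression of $A$ to $\mathcal W^\perp$. We prove inductively that $\widehat A$ is nonsingular. This is true for the first call.

Suppose that the call passes step 1 with residual $r_0$. Its vectors $w_1,w_2,\dots$ are the Arnoldi vectors of $\widehat A$ started from $\widehat Ar_0$. Since $\widehat A$ is nonsingular, $r_0$ and $\widehat Ar_0$ generate the same cyclic subspace, of dimension $\ell$ say. Hence $\beta\ne0$ through step $\ell$, where the residual would be zero.

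If $s_0$ is the first step that meets the residual test, then
$$\sum_{s=s_0}^{\ell}|\zeta_s|^2=\|r_{s_0-1}\|^2>\eta^2\|b\|^2.$$
Because $\sum_s(2s)^{-2}<1$, the call returns at some step $t\le\ell$, with $\zeta_t=w_t^*r_0\neq0$.

Let $\mathcal W'$ be the new stored space, and suppose that $x\perp\mathcal W'$ and $Ax\in\mathcal W'$. Then
$$\widehat Ax\in\operatorname{span}(w_1,\dots,w_t)=\widehat A\operatorname{span}(r_0,w_1,\dots,w_{t-1}),$$
so $x=\alpha r_0+\sum_{s<t}\alpha_sw_s$. The equation $w_t^*x=0$ gives $\alpha=0$, and then $x=0$. The new compression is therefore nonsingular. □

### 2.2. The whole run as one resolvent minor

Let solve $j$ use $t_j$ products, and put $T=\sum_jt_j\le n$. Let $k\le m$ be the number of solves with $t_j\ge1$. We write $A-z$ for $A-zI$.

**Theorem 2.2 (Determinant identity).** *If $T\ge1$, there is a rational function $f$ with the following properties.*

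(a) *The function $q(z)=f(z)\det(A-z)$ is a polynomial of degree $n-T$.*

(b) $|f(0)|\ge e^{-D}(1+2T/m)^{-m}$.

(c) *Off the spectrum, $|f(z)|\le\|(A-z)^{-1}A\|^k$. For all $z$,*
$$|q(z)|\le\|A\|^k\prod_{i=1}^{n-k}\sigma_i(A-z). \tag{2.1}$$

*Proof.* For each solve with $t_j\ge1$, let $\widehat r_j$ be its first vector $v$ and $y_j$ its last vector $w$. Collect these unit vectors in $n\times k$ matrices $R$ and $Y$, and define
$$f(z)=\det\big(Y^*(A-z)^{-1}AR\big). \tag{2.2}$$

Let $w_1,\dots,w_T$ be the final columns of $W$. Let $W_0$ contain those that are not in $Y$, and complete $Q=[Y,W_0,W_\perp]$ to a unitary matrix. Factoring out $A-z$ gives
$$\det[AR,\ (A-z)W_0,\ (A-z)W_\perp]=\det(A-z)\,\det Q\;f(z). \tag{2.3}$$

The vector $v_i$ used in the $i$th product of the run is either a column of $R$ or the column $w_{i-1}$ of $W_0$. Each such column is used exactly once. Moreover,
$$Av_i\in\beta_iw_i+\operatorname{span}(w_1,\dots,w_{i-1}),$$
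and subtracting $zw_{i-1}$ preserves this relation. Order the first $T$ columns on the left of (2.3) chronologically, and express the matrix in the basis $[W,W_\perp]$. It is block upper triangular, with diagonal blocks $\beta_1,\dots,\beta_T$ and $W_\perp^*AW_\perp-z$. This proves (a).

If $i<j$, then $y_i$ is stored before solve $j$ begins, so $y_i^*\widehat r_j=0$. Thus $Y^*R$ is triangular, as was also observed in [6]. The projected initial residual has norm at most $\|b_j\|$, so the guard gives $|y_j^*\widehat r_j|\ge\eta_j/(2t_j)$. Hence
$$|f(0)|\ge\prod_{j=1}^m\frac{\eta_j}{1+2t_j},$$
and (b) follows from the arithmetic–geometric mean inequality.

Since $Y$ and $R$ have unit columns, passing to $k$th exterior powers gives $|\det(Y^*GR)|\le\sigma_1(G)\cdots\sigma_k(G)$ for any $G$. Take $G=(A-z)^{-1}A$ and use $\sigma_i(G)\le\|A\|\sigma_i((A-z)^{-1})$. This proves (c) off the spectrum, and (2.1) extends by continuity. □

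**Corollary 2.3 (Outliers are paid for once).** *Let $E$ be a finite union of disjoint closed Jordan regions, with $0\notin E$ and no eigenvalue on $\partial E$. Let $g$ be the Green function of its complement. Suppose that $K\ge1$ and $\|(A-z)^{-1}A\|\le K$ on $\partial E$. Then*
$$g(0,\infty)\,T\le D+m\log\big(K(1+2T/m)\big)+\sum_{\lambda\notin E}g(0,\lambda), \tag{2.4}$$
*where eigenvalues are counted with algebraic multiplicity.*

*Proof.* Assume $T\ge1$. By Theorem 2.2(a), the function
$$\log|f(z)|+Tg(z,\infty)-\sum_{\lambda\notin E}g(z,\lambda)$$
is bounded above near infinity and near each outlier. It therefore extends subharmonically to the complement of $E$ in the Riemann sphere. Its boundary values are at most $m\log K$ by (c). Apply the maximum principle at $0$ and use (b). □

For $m=1$, this is an estimate of the familiar type in [8–10]. For general $m$, the final sum is not multiplied by $m$.

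## 3. Splitting One Hard Solve into Many

### 3.1. Regular matrices and hard sets

**Definition 3.1.** Let $P\ge n\ge2$ and $L=\log P$. A matrix $B$ is *$P$-regular* if

- $\|B\|\le2$;
- it has an eigenvector matrix $V$ with $\|V\|\|V^{-1}\|\le P^2$;
- its $n$ eigenvalues and the point $0$ are at mutual distances at least $P^{-6}$.

After scaling, every nonsingular matrix with simple eigenvalues is $P$-regular for some $P$. In this section $B$ is $P$-regular, $\Lambda$ is its spectrum, and all $\mathcal O$-constants are absolute.

For nonempty $S\subset\Lambda$, let $b_S$ be the sum of the corresponding columns of $V$, and put
$$\mu_t(S)=\min_{\substack{\deg p<t\\p(0)=1}}\max_S|p|,\qquad \mathcal E(S)=\max_{x\in S}\sum_{y\in S\setminus\{x\}}\log\frac{|y|}{|y-x|}.$$
Let $u$ be any combination of the eigenvectors outside $S$. Reading off coordinates in the basis $V$ and using $\|b_S\|\le\sqrt n\|V\|$ gives
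$$\|p(B)b_S+u\|\ge P^{-3}\|b_S\|\max_S|p|. \tag{3.1}$$
In particular,
$$\mu_t(S)>P^3e^{-D'}\quad\Longrightarrow\quad t\le\tau_B(D'). \tag{3.2}$$
Lagrange interpolation on $S$, evaluated at $0$, gives
$$\mu_{|S|}(S)\ge P^{-1}e^{-\mathcal E(S)}. \tag{3.3}$$

**Lemma 3.2 (A hard set for one solve).** *For every $D'>0$ there is $X\subset\Lambda$ with $|X|=\tau_B(D')$ and $\mathcal E(X)\le D'+2L$.*

*Proof.* Put $t=\tau_B(D')\ge1$. Since $\|p(B)\|\le P^2\max_\Lambda|p|$, we have $\mu_t(\Lambda)\ge P^{-2}e^{-D'}$. Choose a Fekete set $X$, that is, a $t$-point subset of $\Lambda$ that maximizes the product of its mutual distances. For $x\in X$, the polynomial
$$p_x(z)=\prod_{y\in X\setminus\{x\}}(1-z/y)$$
attains its maximum modulus over $\Lambda$ at $x$. Hence $|p_x(x)|\ge\mu_t(\Lambda)$, which is the assertion. □

### 3.2. Rounding a logarithmic potential

Subdivide $[-4,4)^2$ dyadically until the side length $a_0$ is first at most $P^{-6}/2$. Squares of level $\ell$ have side $a_\ell=2^\ell a_0$, where $0\le\ell\le\ell_*=\mathcal O(L)$. Define
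$$\Phi_S(z)=\sum_{y\in S}\log\max\{|z-y|,a_0\}.$$
The next proof combines iterated rounding, as in Beck and Fiala [16], with the moment matching used to approximate subharmonic functions [17].

**Lemma 3.3 (Proportional subset).** *For $X\subset\Lambda$ and $0\le\alpha\le1$, there is $S\subset X$ such that*
$$\big||S|-\alpha|X|\big|\le5,\qquad \sup_{|z|\le2}|\Phi_S(z)-\alpha\Phi_X(z)|=\mathcal O(L).$$

*Proof.* Give each point of $X$ the weight $\alpha$, and call a weight fractional if it lies in $(0,1)$. We process the levels in increasing order and leave at most five fractional weights in each square. At level $0$ there is nothing to do.

A square $Q$ of the next level contains at most twenty fractional weights. While it contains more than five, move them along a nonzero real direction that preserves the weighted sums of $1$, $y$, and $y^2$. Such a direction exists because these are five real conditions. Stop the move when a weight reaches $0$ or $1$, and never change that weight again. The net change in $Q$ is a real signed measure $\nu_Q$ of total variation at most $20$ that annihilates $1,y,y^2$.

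After level $\ell_*$, round the remaining weights arbitrarily, and let $S$ be the set of points of weight one. This last step changes the total weight by at most $5$ and the potential by $\mathcal O(L)$.

It remains to bound the earlier changes. Fix $z$, put $\kappa_i(y)=\log\max\{|z-y|,a_i\}$, and let $\nu_\ell$ be the sum of the $\nu_Q$ of level $\ell$. Then
$$\sum_{\ell=1}^{\ell_*}\int\kappa_0\,d\nu_\ell=\sum_{\ell=1}^{\ell_*}\int\kappa_\ell\,d\nu_\ell+\sum_{i=0}^{\ell_*-1}\int(\kappa_i-\kappa_{i+1})\,d\Big(\sum_{\ell>i}\nu_\ell\Big). \tag{3.4}$$
We show that each term on the right is $\mathcal O(1)$.

Let $Q$ have level $\ell$ and center $c$. Since $\kappa_\ell$ is $a_\ell^{-1}$-Lipschitz and $\nu_Q$ has total mass zero, $\int\kappa_\ell\,d\nu_Q=\mathcal O(1)$. If $|z-c|\ge2a_\ell$, then on $Q$
$$\kappa_\ell(y)=\log|z-c|-\operatorname{Re}\sum_{r\ge1}\frac1r\Big(\frac{y-c}{z-c}\Big)^r.$$
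The terms of degree at most two integrate to zero, so the integral is $\mathcal O(a_\ell^3/|z-c|^3)$. These bounds sum to $\mathcal O(1)$ over the squares of one level.

For the second sum in (3.4), the function $\kappa_i-\kappa_{i+1}$ has modulus at most $\log2$ and vanishes for $|z-y|\ge2a_i$. It is therefore nonzero on at most $25$ squares of level $i$. In each of them, at most five weights change after level $i$, each by a net amount at most one. This proves the claim, so (3.4) is $\mathcal O(\ell_*)=\mathcal O(L)$. □

### 3.3. Unequal shares

**Proposition 3.4 (Disjoint hard sets).** *There is an absolute constant $C_1>0$ with the following property. Let $D'>0$, and let $\alpha_1,\dots,\alpha_m\ge0$ have sum at most one. Then there are disjoint sets $S_j\subset\Lambda$, empty when $\alpha_j=0$, such that*
$$\big||S_j|-\alpha_j\tau_B(D')\big|\le20, \tag{3.5}$$
*and every nonempty $S_j$ satisfies*
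$$\mu_{|S_j|}(S_j)>P^3\exp(-\alpha_jD'-C_1L). \tag{3.6}$$

*Proof.* Discard zero weights, and add a dummy weight if needed to make the sum one. Build a Huffman tree by repeatedly merging the two lightest nodes. When a node is merged with its sibling, all other current nodes are at least as heavy as it is. Its grandparent therefore has at least twice its weight.

Place the set $X$ of Lemma 3.2 at the root. At each node, use Lemma 3.3 to divide its set between the two children in proportion to their weights. The estimates of that lemma also hold for the complementary subset.

An error introduced at a node of weight $\alpha$ contributes to leaf $j$ with the factor $\alpha_j/\alpha$. Along a path these factors sum to at most $1+1+\frac12+\frac12+\cdots=4$. We obtain (3.5), together with
$$\Phi_{S_j}=\alpha_j\Phi_X+\mathcal O(L)\qquad\text{on } |z|\le2.$$
For any nonempty $S\subset\Lambda$,
$$\mathcal E(S)=\max_{x\in S}\big(\Phi_S(0)-\Phi_S(x)\big)+\mathcal O(L).$$
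Since $S_j\subset X$, it follows that $\mathcal E(S_j)\le\alpha_jD'+\mathcal O(L)$. Now (3.3) gives (3.6). □

Taking one set with $\alpha_1=(D-C_1L)/D'$ and applying (3.2) gives
$$\tau_B(D)\ge\frac{D-C_1L}{D'}\,\tau_B(D')-20,\qquad C_1L<D\le D'. \tag{3.7}$$

## 4. Complexity Analysis

### 4.1. Assumptions and cost measures

**Assumption 4.1 (Solver model).** A solver is deterministic and knows $m$ and all tolerances. It receives $b_{j+1}$ only after returning $x_j$. It accesses the coefficient matrix only through products $v\mapsto Av$, at vectors of its choice. All other computation and storage are free.

Fix the tolerances. Let $N^*(B)$ be the least $N$ for which some solver achieves (1.1) with at most $N$ products, for all right-hand sides and all $A=QBQ^*$ with $Q$ unitary. The solver may be designed for $B$, so it may know the whole spectrum.

Let $T^*(A)$ be the largest total count of Algorithm 1 over all right-hand sides. It is invariant under scaling and unitary conjugation, so $N^*(B)\le T^*(B)$.

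### 4.2. Upper bound for regular matrices

**Lemma 4.2 (Residue criterion).** *Let $B$ be $P$-regular and $T\ge1$. Let $\phi=q/\det(B-z)$, where $q$ is a polynomial of degree $n-T$. Suppose that $|\phi(0)|\ge e^{-D}P^{-4m}$ and that all residues of $\phi$ at the eigenvalues have modulus at most $P^{19m}$. Then $T\le\tau_B(D+34mL)$. In particular,*
$$T^*(B)\le\tau_B(D+34mL). \tag{4.1}$$

*Proof.* If $\deg p<T$ and $p(0)=1$, then $p(z)\phi(z)/z=\mathcal O(|z|^{-2})$ at infinity. Its residues sum to zero, so
$$|\phi(0)|\le\sum_{\lambda\in\Lambda}\frac{|p(\lambda)|\,|\operatorname{Res}_\lambda\phi|}{|\lambda|}\le P^{19m+7}\max_\Lambda|p|.$$
Thus $\mu_T(\Lambda)\ge e^{-D}P^{-30m}$, and (3.2) gives the first assertion.

For (4.1), take $\phi=f$ from Theorem 2.2 for a run with $B$. The bound at zero holds because $1+2T/m\le3n\le P^3$. On the circle of radius $P^{-6}/2$ about an eigenvalue, $\|(B-z)^{-1}B\|\le4P^8\le P^{10}$. The residues are therefore at most $P^{10m}$. □

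### 4.3. Upper bound for arbitrary matrices

We use the following result of Banks, Garza-Vargas, Kulkarni, and Srivastava [18, Theorem 1.4]. Let $G$ have independent complex Gaussian entries of mean zero and variance one. If $\|A\|\le1$ and $0<\gamma<1/2$, then, with probability at least $1-12/n$, the matrix $B=A+\gamma n^{-1/2}G$ satisfies
$$\kappa_V(B)\le n^2/\gamma,\qquad \operatorname{gap}(B)\ge\gamma^4/n^5,\qquad\|B-A\|\le4\gamma. \tag{4.2}$$
Here $\kappa_V$ is the infimum of the condition numbers of eigenvector matrices, and gap is the least distance between two eigenvalues.

We also need to compare the determinants of $A-z$ and $B-z$ without losing a factor exponential in $n$. Write $\Delta_\rho(H)=\det(\rho I+H^*H)$. The proof below uses the standard Gaussian integral for an inverse determinant.

**Lemma 4.3 (Determinant comparison).** *For every $H\in\mathbb C^{n\times n}$ and $0<\rho,s\le1$,*
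$$\mathbb E\,\frac{\Delta_\rho(H)}{\Delta_{2\rho}(H+sG)}\le\frac1\rho .$$

*Proof.* For positive definite $K$, we have $1/\det K=\pi^{-n}\int_{\mathbb C^n}e^{-v^*Kv}\,dv$. Put $\chi=1+s^2\|v\|^2$. Averaging over the Gaussian vector $Gv$ gives
$$\mathbb E\,\frac1{\Delta_{2\rho}(H+sG)}=\pi^{-n}\int\chi^{-n}e^{-2\rho\|v\|^2-\|Hv\|^2/\chi}\,dv.$$
The substitution $w=\chi^{-1/2}v$ is injective, with $dv=\chi^{n+1}dw$ and $\|w\|\le\|v\|$. Since $\chi\le\rho^{-1}e^{\rho\|v\|^2}$, the right side is at most
$$\rho^{-1}\pi^{-n}\int e^{-\rho\|w\|^2-\|Hw\|^2}\,dw=\frac1{\rho\,\Delta_\rho(H)}.\qquad□$$

**Theorem 4.4 (Arbitrary nonsingular matrices).** *Let $n\ge48$, $\|A\|=1$, $0<\delta\le1/(n\|A^{-1}\|)$, and $P=n/\delta$. There is a $P$-regular matrix $B$ with $\|B-A\|\le\delta$ such that, for every $m$ and all tolerances,*
$$T^*(A)\le\tau_B(D+34mL). \tag{4.3}$$
*The choice $B=A+\delta G/(4\sqrt n)$ works with probability at least $1/2$.*

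The algorithm is run with $A$ itself. The matrix $B$ enters only the bound.

*Proof.* With probability at least $3/4$, (4.2) holds with $\gamma=\delta/4$. Every eigenvalue of $B$ then has modulus at least $(n-1)\delta$. Since $\delta\le1/n$, the matrix $B$ is $P$-regular.

Put $\rho=P^{-18}$. By Lemma 4.3, Fubini's theorem, and Markov's inequality,
$$\int_{|z|\le3}\frac{\Delta_\rho(A-z)}{\Delta_{2\rho}(B-z)}\,d^2z\le\frac{36\pi}{\rho} \tag{4.4}$$
with probability at least $3/4$. Fix $B$ satisfying (4.2) and (4.4). Neither condition refers to a run.

Take any run with $T\ge1$. Let $q$ be as in Theorem 2.2, and put $\phi=q/\det(B-z)$. We have $|\det B/\det A|\le(1+1/n)^n\le e$, so $|\phi(0)|\ge e^{-D}P^{-4m}$.

Consider the annulus $P^{-6}/4\le|z-\lambda|\le P^{-6}/2$ about an eigenvalue $\lambda$ of $B$. On it, $\sigma_n(B-z)\ge P^{-8}/4$, and hence
$$\Delta_{2\rho}(B-z)\le(1+32P^{-2})^n|\det(B-z)|^2\le2|\det(B-z)|^2.$$
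Inequality (2.1) gives $|q(z)|^2\le\rho^{-m}\Delta_\rho(A-z)$. By (4.4), the integral of $|\phi|^2$ over the annulus is at most $72\pi\rho^{-m-1}$.

By Parseval's identity for the Laurent series, the same integral is at least $2\pi(\log2)|\operatorname{Res}_\lambda\phi|^2$. Therefore
$$|\operatorname{Res}_\lambda\phi|\le8P^{9m+9}\le P^{19m},$$
and Lemma 4.2 applies. □

### 4.4. Lower bound

We combine Proposition 3.4 with the rotation argument used for one system in [11,12].

**Theorem 4.5 (Unavoidable work).** *Let $B$ be $P$-regular and $D>C_1mL$. For any $D'>0$, put $\theta=\min\{1,(D-C_1mL)/D'\}$. Then*
$$N^*(B)\ge\min\{n/2,\ \theta\,\tau_B(D')\}-21m. \tag{4.5}$$

*Proof.* Let $t'$ be the minimum in (4.5). Define
$$E_j=\max\{0,\log(1/\eta_j)-C_1L\},\qquad \alpha_j=\frac{t'}{\tau_B(D')}\,\frac{E_j}{\sum_iE_i}.$$
Since $\sum_iE_i\ge D-C_1mL$, we have $\sum_j\alpha_j\le1$ and $\alpha_jD'\le E_j$. Proposition 3.4 gives disjoint sets with
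$$\Big|\sum_j|S_j|-t'\Big|\le20m,\qquad \mu_{|S_j|}(S_j)>P^3\eta_j\quad\text{if }S_j\ne\emptyset. \tag{4.6}$$
Call the eigenvectors outside these sets *spare*. As $t'\le n/2$, there are at least $t'-20m$ of them.

Suppose that a correct solver always uses at most $N<t'-21m$ products. We answer its queries while building a subspace $\mathcal K$ and a linear isometry $Q_0:\mathcal K\to\mathbb C^n$. Put $b=b_{S_j}$ during solve $j$, with $b_\emptyset=0$. After $s$ products in that solve, we maintain
$$\mathcal K=\mathcal Z\oplus\operatorname{span}(b,Bb,\dots,B^sb), \tag{4.7}$$
where $\mathcal Z$ is spanned by the eigenvectors of $S_1,\dots,S_{j-1}$ and the spare eigenvectors used so far.

To *capture* a vector $v\notin Q_0\mathcal K$, add an unused spare eigenvector $e$ to $\mathcal Z$. By (4.7), $e$ was not in $\mathcal K$. We can thus extend $Q_0$ isometrically from $\mathcal K+\mathbb Ce$ onto $Q_0\mathcal K+\mathbb Cv$. If $v$ already lies in $Q_0\mathcal K$, capturing does nothing. Whenever $\mathcal K$ grows for another reason, extend $Q_0$ isometrically in any way.

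Solve $j$ proceeds as follows.

- Add $b$ to $\mathcal K$ and issue $b_j=Q_0b$.
- On a query $v$, capture it, so that $v=Q_0y$. Increase $s$ by one, which puts $By$ in $\mathcal K$. Answer $Q_0By$.
- Capture the output $x_j$. Then add all eigenvectors of $S_j$ to $\mathcal Z$.

Every initial part of this dialogue is part of a run on $A=QBQ^*$, for any unitary extension $Q$ of $Q_0$. There are therefore at most $N+m<t'-20m$ captures, and the spare eigenvectors suffice.

Fix such a $Q$ at the end. If solve $j$ used $s$ products, then (4.7) gives
$$Q^*(b_j-Ax_j)=p(B)b+u,\qquad \deg p\le s+1,\quad p(0)=1,$$
where $u$ is a combination of eigenvectors outside $S_j$. If $s+1<|S_j|$, then (3.1) and (4.6) show that (1.1) fails. Hence the total count is at least $\sum_j(|S_j|-1)\ge t'-21m$, a contradiction. □

### 4.5. The product law

**Theorem 4.6 (Product law).** *There is an absolute constant $C_0$ such that the following statements hold under Assumption 4.1, with $D$ as in (1.2) and $L=\log P$.*

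(a) *For every $P$-regular $B$, every $m$, and all tolerances,*
$$\min\{n/2,\tau_B(D-C_0mL)\}-21m\le N^*(B)\le T^*(B)\le\tau_B(D+C_0mL).$$

(b) *Along any family of such problems with $D/(mL)\to\infty$, $\tau_B(D)/m\to\infty$, and $\tau_B(D)\le n/2$,*
$$N^*(B)\sim T^*(B)\sim\tau_B(D).$$

(c) *Let $A$, $\delta$, and $P$ be as in Theorem 4.4, and let $D>C_0mL$. Suppose that some solver achieves (1.1) with at most $N<n/2-21m$ products for all right-hand sides and all matrices within distance $\delta$ of a unitary conjugate of $A$. Then*
$$T^*(A)\le\frac{D+C_0mL}{D-C_0mL}\,(N+21m).$$

*Proof.* Take $C_0=\max\{34,C_1\}$. The upper bound in (a) is (4.1). The lower bound is trivial if $D\le C_0mL$, and otherwise it is (4.5) with $D'=D-C_0mL$.

For (b), inequality (4.5) with $D'=D$ gives $N^*(B)\ge(1-o(1))\tau_B(D)$. Inequalities (4.1) and (3.7), with $D'=D+C_0mL$, give $T^*(B)\le(1+o(1))\tau_B(D)$.

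For (c), take $B$ from Theorem 4.4, so that $N^*(B)\le N$. Apply (4.5) with $D'=D+C_0mL$. Since $N+21m<n/2$, we obtain $\theta\tau_B(D')\le N+21m$. Combine this with (4.3). □

**Remark 4.7 (The perturbation and the shift are necessary).** Let $A$ be the direct sum of $m$ cyclic shifts of order $k$, so that $n=mk$. Take $\eta_j=1/2$, and let $b_j$ be a coordinate vector in block $j$. Then $T=mk$, whereas $\tau_A\le k$ because $A^k=I$. Thus $B$ cannot be replaced by $A$ in (4.3).

If $\|B-A\|\le\delta\le n^{-3}$, then $\|I-B^k\|\le2k\delta\le P^{-1/4}$. Hence $\tau_B(D')\le k\lceil4D'/L\rceil$. The inequality $T\le\tau_B(D')$ therefore forces $D'>(m-1)L/4$, although $D=m\log2$. The order $mL$ of the shift in (4.3) is optimal.

## 5. Work Model for Frozen-Jacobian Iterations

### 5.1. Fixed-stage counts

Algorithm 1 can replace restarted GMRES in Gain-FJ, with $U$ and $W$ cleared whenever $J$ or $M$ changes. It certifies the residual of the original system. The order-preservation and global convergence results [1, Theorems 4.9 and 4.12] therefore continue to apply.

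A cycle with $s$ stage points contains $m=3s-2$ solves. If $\vartheta$ is the scaled nonlinear residual, the forcing terms of [1] are proportional to $\vartheta$ for the predictor and to $\vartheta^3$ for the corrections. Near the root, Theorem 4.4 thus bounds the whole cycle with
$$D=(9s-8)\log(1/\vartheta)+\mathcal O(s). \tag{5.1}$$

### 5.2. A nonlinear solve bounded by one linear solve

With plain chord corrections, the product of the forcing terms can be matched to the nonlinear residual reduction.

**Theorem 5.1.** *Let $n\ge48$, and let $J$ and $M$ be real and nonsingular. Let $B$ and $L$ be supplied by Theorem 4.4 for $JM^{-1}$ scaled to norm one. Suppose that $F$ is $C^1$ near the closed ball of radius $3\|J^{-1}\|\|F(Z_0)\|$ about $Z_0$, and that on this ball*
$$\|I-F'(Z)J^{-1}\|\le\omega\le1/6.$$
*For $0<\varepsilon\le3\omega$, put $m=\lceil\log\varepsilon/\log(3\omega)\rceil$ and $\eta=\varepsilon^{1/m}/3$. Let $Z_{j+1}=Z_j-y_j$, where Algorithm 1 solves $Jy_j=F(Z_j)$ to tolerance $\eta$ with right preconditioner $M$. Then $\|F(Z_m)\|\le\varepsilon\|F(Z_0)\|$, and the total number of products is at most*
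$$\tau_B\left(\Big(1+\frac{70L}{\log(1/(3\omega))}\Big)\log\frac1\varepsilon\right). \tag{5.2}$$

*Proof.* We have $\omega\le\eta<1/3$ and $\|Jy_j\|\le(1+\eta)\|F(Z_j)\|$. While the iterates lie in the ball,
$$F(Z_{j+1})=F(Z_j)-Jy_j+\int_0^1\big(I-F'(Z_j-ty_j)J^{-1}\big)Jy_j\,dt.$$
The residual therefore contracts by a factor at most $\eta+\omega(1+\eta)\le\min\{3\eta,5/9\}$. The step lengths sum to at most $\frac43\cdot\frac94\|J^{-1}\|\|F(Z_0)\|$, so by induction the iterates remain in the ball. After $m$ steps the reduction factor is at most $(3\eta)^m=\varepsilon$.

Here $D=\log(1/\varepsilon)+m\log3$ and $m\le2\log(1/\varepsilon)/\log(1/(3\omega))$. Since $\log3\le L$, inequality (4.3) gives (5.2). □

Suppose that $F'$ is Lipschitz near a simple root $\xi$ and that $J=F'(Z_0)$. Then one may take $\omega=\mathcal O(\|Z_0-\xi\|)$. For bounded $L$, the factor multiplying $\log(1/\varepsilon)$ in (5.2) tends to one as $Z_0\to\xi$.

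The choice $\varepsilon=(3\omega)^m$ gives an inexact form of Shamanskii's method [19], of order at least $m+1$. With $m=3s-2$ it attains the order $3s-1$ of Gain-FJ, and the coefficient $9s-8$ in (5.1) becomes $3s-2$.

### 5.3. Elliptic Jacobians

**Theorem 5.2.** *Let $n\ge2$, $d\ge1$, and $c_1,c_2,c_3>0$. Let $A=H+N$, where $H$ is Hermitian and its $i$th smallest eigenvalue lies in $[c_1(i/n)^{2/d},1]$. Suppose that $\|A^{-1}\|\le n^{c_3}$ and*
$$|x^*Nx|\le c_2n^{-1/d}(x^*Hx)^{1/2}\|x\|,\qquad x\in\mathbb C^n.$$
*Then, with $C$ depending only on $c_1,c_2,c_3,d$,*
$$T^*(A)\le C(n\log n)^{1/d}(D+m\log n)^{1-1/d}. \tag{5.3}$$

*Proof.* Put $\ell=\lceil C_2(m+D/\log n)\rceil$ and $a=c_1(\ell/n)^{2/d}$. Choose the constant $C_2\ge1$ so that $c_2n^{-1/d}\le\sqrt a/8$. If $2\ell>n$, then $T\le n$ proves (5.3). Assume otherwise, so that $a\le1$.

Obtain $A_0$ from $A$ by raising all eigenvalues of $H$ below $a$ to $a$. The difference $A_0-A$ has rank at most $\ell$ and norm at most one. Each point of the numerical range of $A_0$ has the form $\mu+w$, with $a\le\mu\le1$ and $|w|\le\sqrt{a\mu}/8$.

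The function $\psi(z)=|z-a|+|z-2|-(2-a)$ is $2$-Lipschitz and vanishes on $[a,2]$. If $\mu\le2a$, then $\psi(\mu+w)\le2|w|\le a/2$. If $\mu>2a$, the inequality $|x+w|\le x+\operatorname{Re}w+|w|^2/(2x)$ for $x>0$ gives
$$\psi(\mu+w)\le\frac{|w|^2}{2(\mu-a)}+\frac{|w|^2}{2(2-\mu)}\le\frac a2.$$
Thus the ellipse $E=\{\psi\le a\}$ contains the spectrum of $A_0$, and $\sigma_n(A_0-z)\ge a/4$ on $\partial E$. Since $\psi(0)=2a$, its exterior Green function satisfies
$$g(0,\infty)=\operatorname{arcosh}\Big(1+\frac{2a}{2-a}\Big)-\operatorname{arcosh}\Big(1+\frac a{2-a}\Big)\ge\frac{\sqrt a}4.$$

For a run with $T\ge1$, put $\phi=q/\det(A_0-z)$. This function is holomorphic outside $E$ and vanishes to order $T$ at infinity. We have $\|A\|\le1+2c_2$ and $\sigma_{i+\ell}(A-z)\le\sigma_i(A_0-z)$. Hence (2.1) gives $|\phi|\le(C/a)^{m+\ell}$ on $\partial E$. Theorem 2.2(b) gives
$$|\phi(0)|\ge e^{-D}(3n)^{-m}(1+n^{c_3})^{-\ell}.$$
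The maximum principle for $\log|\phi|+Tg(\cdot,\infty)$ now yields $\sqrt a\,T\le C\ell\log n$, which is (5.3). □

The three PDE models of [1] have the form of a five-point Laplacian $L_h$ plus lower-order terms. After scaling, take $H=h^2L_h/8$ and $d=2$. The explicit eigenvalues of $L_h$ give $c_1=1/8$. At grid functions bounded independently of $h$, the condition on $N$ follows from the discrete Poincaré inequality and the bound $\|D_xu\|,\|D_yu\|\le\|L_h^{1/2}u\|$ for centered differences. The bound on $A^{-1}$ follows from coercivity in the reaction–diffusion and convection–diffusion–reaction models. For the Bratu model it is an assumption.

Without preconditioning, $m$ arbitrary solves to tolerance $\eta$ then cost
$$\mathcal O\big(\sqrt{mn}\,\log(n/\eta)\big)$$
products. The usual estimate for independent solves of the symmetric problem is $\mathcal O(m\sqrt n\log(2/\eta))$.

## 6. Discussion

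The break-even analysis in [1] weighs saved setups against additional Krylov iterations. Theorem 4.6 identifies the part of the Krylov count that is intrinsic. In the regime of part (b), neither the number of right-hand sides nor the distribution of accuracy among them affects the leading term. Only the sum $D$ matters.

This gives a criterion for comparing inexact multistep methods: compare the sums $\sum_j\log(1/\eta_j)$ needed for a given nonlinear reduction. Section 5.2 shows that two schemes with the same order and the same number of solves can differ by a factor approaching nine in this quantity.

The proof also exhibits nearly worst sequences. They place successive right-hand sides in independent invariant subspaces, each carrying its share of the logarithmic potential of one Fekete set. A matrix with separated eigenvalues has only a limited supply of hard sets, which explains why recycling can help even when the right-hand sides are unrelated.

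## 7. Limitations

(1) The analysis assumes exact arithmetic and counts products with the preconditioned matrix. Algorithm 1 also stores $2T$ vectors and performs $\mathcal O(nT(T+m))$ further operations. We report no experiments and make no runtime claim.

(2) The lower bound concerns deterministic, sequential, transpose-free solvers on complex unitary conjugates. Its right-hand sides are worst-case vectors and need not arise from a prescribed $F$.

(3) For a matrix that is not regular, optimality is relative to solvers that must also handle nearby matrices, as in Theorem 4.6(c).

(4) The leading constant one requires $D\gg m\log P$. The double-precision experiments of [1] are outside this regime. At moderate tolerances, Corollary 2.3 and Theorem 5.2 are the more informative bounds.

## 8. Conclusions

For a $P$-regular matrix, a sequence of inexact solves costs as much in the worst case as one solve to the product of the tolerances. This holds up to a factor $P^{\mathcal O(1)}$ in each tolerance, an additive $\mathcal O(m)$, and a cap at $n/2$ in the lower bound. Fully recycled GMRES attains this cost without spectral information, and no deterministic transpose-free solver improves on it. The corresponding law for randomized solvers is not settled here.
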